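\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbb A}
\newcommand{\sys}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathbb I}
\newcommand{\bd}{\mathsf{bd}}
\newcommand{\fun}{\mathsf f}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Rej}{\mathrm{Rej}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Coalgebraic Acceptance up to Defect\\ for Splitting Distance Liftings}}
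\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An acceptance game can be relaxed by giving Verifier a defect budget $\eps$. Moyasari, Beohar, Grellois and Kupke proved that she then wins exactly on the inputs within bisimulation distance $\eps$ of an accepted input. Their theorem concerns binary trees, one family of distance liftings, and deadlock free automata for which every infinite play is accepting.
We extend their game and prove the equivalence for nondeterministic automata over any set functor and with any acceptance condition, provided that the lifting satisfies a one-step condition called \emph{splitting}. The condition holds for their liftings and for the Hausdorff and Kantorovich liftings of finitely branching systems. It is also necessary, once leaves may carry labels from a metric space.
For finitary functors, finite systems and parity automata with semialgebraic one-step data, splitting makes the distance to the language exactly computable. Without splitting, the threshold problem is undecidable for a fixed piecewise linear lifting on binary trees.
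For weighted averages on trees and trim automata with prefix-independent acceptance, we identify the distance with the infimum of the outer measure of the rejected branches.

\medskip
\noindent\textbf{2012 ACM Subject Classification:} Theory of computation $\to$ Automata over infinite objects; Theory of computation $\to$ Verification by model checking
\end{abstract}

\section{Introduction}

In automata-based verification, a system meets its specification when Verifier wins an acceptance game against Falsifier. When she loses, it is natural to ask how far the system is from one that does meet the specification. A bisimulation distance $\bd$ gives this question a meaning, but the answer involves a quantification over all correct systems.

Moyasari, Beohar, Grellois and Kupke~\cite{MBGK} removed this quantification by means of the \emph{$\epsilon$-acceptance game}, in which Verifier distributes a defect budget over successors. Their Theorem~4.1 states that
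\[
\T\text{ is $\eps$-accepted}\quad\Longleftrightarrow\quad
\bd(\T',\T)\le\eps\ \text{ for some accepted }\T'.
\]
It is proved for binary trees, for liftings induced by a monotone map $\fun\colon[0,1]^2\to[0,1]$, and for deadlock free automata that accept all infinite plays. It therefore covers safety properties only. The extension to coalgebras and the precise relation with measures are left open there.

Our main theorem (Theorem~\ref{thm:main}) establishes the equivalence for \emph{every set functor and every acceptance condition}, with deadlocks allowed, whenever the lifting \emph{splits}. Informally, this means that Verifier can duplicate successors of the automaton, at no cost, until each copy is compared with only one state of the input. The theorem also has a converse: if the lifting does not split, then the equivalence fails after adding leaves labelled in a suitable metric space. So the coalgebraic generalisation is false for liftings in general, and splitting is the condition that it needs.

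We draw two groups of consequences.
\begin{itemize}
\item \emph{Measure.} Given at least two binary labels, the weighted averages are the only maps $\fun$ whose distance comes from a non-atomic probability measure on branches. For these maps, and for trim automata with prefix-independent acceptance, the distance to the language is the infimum of the outer measure of the rejected branches. For regular trees, parity automata and rational weights, deciding $\eps$-acceptance is polynomial-time equivalent to solving parity games.
\item \emph{Computation.} For finitary functors and parity automata, the winning budgets form a nested fixpoint. If the system is finite, the one-step data are semialgebraic and the lifting splits, this decides whether an accepted system lies within distance $\eps$, although there may be no finite one. For a fixed piecewise linear lifting on binary trees that does not split, the same question is undecidable.
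\end{itemize}

\paragraph*{Related Works}
\textbf{Coalgebraic Automata.} The closest earlier result is \cite[Theorem~4.1]{MBGK}. We take from it the budget game and the plan of turning a winning strategy into an accepted system. Our automata are those of Kupke and Venema~\cite{KV}. Duplicating successors to separate obligations goes back to Janin and Walukiewicz~\cite{JW}. Splitting is a quantitative counterpart of the dividing covers in \cite[Definition~3.1]{EV}, with the duplication taking place on the side of the automaton.

\smallskip\noindent
\textbf{Behavioural Metrics.} Coupling-based liftings are studied in~\cite{BBKK,BKP}, and fuzzy lax extensions in~\cite{WS}. Distances between models and specifications also occur in robust temporal logic~\cite{FP}, model measuring~\cite{HO} and weighted modal transition systems~\cite{Bauer}.

\smallskip\noindent
\textbf{Probabilities and Fixpoints.} Carayol, Haddad and Serre~\cite{CHS} define acceptance through the measure of the accepting branches of a run. Berthon, Randour and Raskin~\cite{BRR} combine sure parity with probability thresholds in Markov decision processes; Corollary~\ref{cor:mdp} reduces $\eps$-acceptance to a problem of that kind. Games for nested fixpoints, and the transfer of fixpoints between lattices, are treated in~\cite{BKMP,BKPad}. Evaluating nested fixpoints in the theory of the reals is an idea used in~\cite{dAM}.

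\paragraph*{Organization}
Section~\ref{sec:prelim} recalls coalgebras and their automata. Section~\ref{sec:quant} defines splitting and the extended game, and Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:measure} and~\ref{sec:compute} deal with measure and computation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Coalgebras and Labelled Trees}

Fix a functor $F\colon\mathbf{Set}\to\mathbf{Set}$. A \emph{system} $\sys=(X,\gamma,x_0)$ is a coalgebra $\gamma\colon X\to FX$ with an initial state $x_0\in X$. A coalgebra morphism is a map $h$ with $Fh\circ\gamma=\gamma'\circ h$. A morphism of systems must also preserve the initial state. We write $\iota$ for inclusions and $\pi_1,\pi_2$ for projections. The functor is \emph{finitary} if every element of $FZ$ lies in the image of $F\iota\colon FZ_0\to FZ$ for some finite $Z_0\subseteq Z$.

The \emph{tree functor} is $F_\Sigma X=\Sigma_0\uplus(\Sigma_2\times X\times X)$. A \emph{tree} is an $F_\Sigma$-system whose states form a prefix-closed subset of $2^*$ and whose initial state is the empty word. Each node $w$ is either a leaf, with $\gamma(w)\in\Sigma_0$, or has $\gamma(w)=(\sigma,w0,w1)$. Every $F_\Sigma$-system receives a morphism from a unique tree, its \emph{unfolding}. Unfoldings of finite systems are called \emph{regular}.

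\subsection{Acceptance Games and Runs}

\begin{definition}[\cite{KV}]
An \emph{automaton} $\A=(A,a_0,\Delta,Acc)$ has a set $A$ of states, an initial state $a_0$, a transition function $\Delta\colon A\to\mathcal PFA$ and an acceptance condition $Acc\subseteq A^\omega$. It \emph{accepts} $\sys$ if Verifier ($\exists$) has a winning strategy against Falsifier ($\forall$) from $(a_0,x_0)$ in the game of Table~\ref{tab:acc}.
\end{definition}

\begin{table}[H]\centering
\begin{tabular}{|c|c|c|}\hline
\textbf{Position}&\textbf{Player}&\textbf{Admissible moves}\\\hline
$(a,x)$&$\exists$&$(R,t)$ with $R\subseteq A\times X$, $t\in FR$, $F\pi_1(t)\in\Delta(a)$, $F\pi_2(t)=\gamma(x)$\\\hline
$(R,t)$&$\forall$&$(b,y)\in R$\\\hline
\end{tabular}
\caption{The acceptance game.}\label{tab:acc}
\end{table}

In all our games a player with no move loses, and $\exists$ wins an infinite play iff its sequence of automaton states is in $Acc$. Strategies may depend on the history. Unless stated otherwise, $A$ and $Acc$ are arbitrary. A \emph{parity automaton} has finitely many states and priorities $\Omega\colon A\to\{0,\dots,k\}$; it requires the largest priority seen infinitely often to be even. An automaton is \emph{deadlock free} if no $\Delta(a)$ is empty.

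\begin{definition}
A \emph{run} of $\A$ is a rooted tree of arbitrary branching, with root $r_0$, in which each node $r$ carries a state $q(r)$ and an element $\theta_r\in F(\Ch(r))$. Here $\Ch(r)$ is the set of children of $r$. We require that $q(r_0)=a_0$, that $Fq(\theta_r)\in\Delta(q(r))$, and that the states along each infinite branch form a word in $Acc$. A run is a system with successor function $\rho(r)=F\iota(\theta_r)$.
\end{definition}

\begin{lemma}\label{lem:run}
A system is accepted iff it receives a morphism from a run. In particular, runs are accepted.
\end{lemma}
\begin{proof}
Given a winning strategy, take as nodes the finite plays that follow it and end in a position $(a,x)$. Put $q(r)=a$ and $h(r)=x$. If the strategy plays $(R,t)$ at $r$, then $\Ch(r)$ is a copy of $R$, and we let $\theta_r$ be the copy of $t$. This is a run, and $F\pi_2(t)=\gamma(x)$ says that $h$ is a morphism.

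Conversely, let $h$ be a morphism from a run. Verifier maintains a node $r$ such that the position is $(q(r),h(r))$. She plays the image $R$ of $\Ch(r)$ under $\langle q,h\rangle$, together with the image of $\theta_r$ in $FR$. She then passes to a child that is mapped to Falsifier's reply. Infinite plays follow branches of the run, so she wins.
\end{proof}

For the tree functor, the unfolding of a run inherits a state labelling and is again a run. Hence a tree is accepted iff it has an accepting run in the usual sense.

\section{Splitting Liftings and the Quantitative Game}\label{sec:quant}

\subsection{Distance Liftings}

\begin{definition}
A \emph{distance lifting} of $F$ assigns to every $d\colon Z\times X\to[0,1]$ a map $\bar d\colon FZ\times FX\to[0,1]$. It must be monotone and natural:
\[
d\le e\implies\bar d\le\bar e,\qquad\qquad
\overline{d\circ(g\times h)}=\bar d\circ(Fg\times Fh).
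\]
Write $d\oplus\eta=\min(1,d+\eta)$. The lifting is \emph{nonexpansive} if $\overline{d\oplus\eta}\le\bar d+\eta$ for all $d$ and all $\eta\ge0$.
\end{definition}

The \emph{bisimulation distance} $\bd\colon X'\times X\to[0,1]$ between two coalgebras is the pointwise least fixpoint of $d\mapsto\bar d\circ(\gamma'\times\gamma)$. By Knaster--Tarski,
\begin{equation}\label{eq:ind}
\bar D\circ(\gamma'\times\gamma)\le D\quad\implies\quad\bd\le D.
\end{equation}
We put $\bd(\sys',\sys)=\bd(x_0',x_0)$ and
\[
\dist(\sys,\A)=\inf\{\bd(\sys',\sys)\mid\A\text{ accepts }\sys'\},
\]
which is $\infty$ if $\A$ accepts nothing.

\begin{lemma}\label{lem:inv}
For coalgebra morphisms $g,h$ we have $\bd(g(y),h(x))=\bd(y,x)$. Hence for every accepted $\sys'$ there is a run with $\bd(r_0,x)=\bd(x_0',x)$ for all $x\in X$. For the tree functor this run can be taken to be a tree.
\end{lemma}
\begin{proof}
Precomposition with $g\times h$ preserves suprema, and by naturality it commutes with the two functionals. It therefore maps each stage of the transfinite iteration from $0$ to the corresponding stage. The rest follows from Lemma~\ref{lem:run} and unfolding.
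\end{proof}

The liftings of~\cite{MBGK}, which we call \emph{$\fun$-liftings}, are given by a monotone $\fun\colon[0,1]^2\to[0,1]$. They assign $0$ to equal leaves and $1$ to different labels, and they put
\[
\bar d\bigl((\sigma,z_0,z_1),(\sigma,y_0,y_1)\bigr)=\fun\bigl(d(z_0,y_0),d(z_1,y_1)\bigr).
\]

\subsection{Splitting}

By playing $d$, Verifier promises that a successor $z$ can be realised within distance $d(z,y)$ of $y$. Falsifier tests one promise at a time, whereas a single accepted system has to keep all promises about $z$ at once. The following condition closes this gap.

\begin{definition}
A map $e\colon Z'\times X\to[0,1]$ is \emph{thin} if for each $z\in Z'$ there is at most one $x$ with $e(z,x)<1$. Let $d\colon Z\times X\to[0,1]$, $\theta\in FZ$ and $\beta\in FX$. A \emph{splitting} of $(d,\theta,\beta)$ consists of a map $s\colon Z'\to Z$, an element $\theta'\in FZ'$ and a thin $e\colon Z'\times X\to[0,1]$ such that
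\[
Fs(\theta')=\theta\qquad\text{and}\qquad e\ge d\circ(s\times\id).
\]
Its \emph{cost} is $\bar e(\theta',\beta)$. The lifting \emph{splits} if every triple has a splitting of cost at most $\bar d(\theta,\beta)$. It \emph{splits approximately} if every triple has, for each $\eta>0$, a splitting of cost at most $\bar d(\theta,\beta)+\eta$.
\end{definition}

The main examples are the coupling-based liftings~\cite{BBKK,BKP}. Let $\mathsf{ev}\colon F[0,1]\to[0,1]$ be monotone, in the sense that $g\le g'$ implies $\mathsf{ev}\circ Fg\le\mathsf{ev}\circ Fg'$. A \emph{coupling} of $\theta$ and $\beta$ is a $t\in F(Z\times X)$ with $F\pi_1(t)=\theta$ and $F\pi_2(t)=\beta$. Let $\bar d(\theta,\beta)$ be the infimum of the values $\mathsf{ev}(Fd(t))$ over all couplings, or $1$ if there is none.

\begin{proposition}\label{prop:coupling}
If $F$ preserves weak pullbacks, this defines a distance lifting that splits approximately. It splits if the infimum is attained whenever a coupling exists.
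\end{proposition}
\begin{proof}
Monotonicity is inherited from $\mathsf{ev}$. For naturality, let $g\colon Z'\to Z$ and $\theta'\in FZ'$. The map $F(g\times\id)$ sends couplings of $(\theta',\beta)$ to couplings of $(Fg(\theta'),\beta)$ and preserves their values. It reaches all of them, because $Z'\times X$ is the pullback of $g$ and $\pi_1$. The second argument is symmetric.

Given a coupling $t$ of $(\theta,\beta)$, take $Z'=Z\times X$, $s=\pi_1$ and $\theta'=t$. Let $e((z,x),y)$ be $d(z,x)$ if $y=x$, and $1$ otherwise. This is a splitting. The element $F\langle\id,\pi_2\rangle(t)$ couples $t$ and $\beta$, and $e\circ\langle\id,\pi_2\rangle=d$. So the cost is at most $\mathsf{ev}(Fd(t))$. If there is no coupling, take $s=\id$ and $e=1$.
\end{proof}

\begin{example}
Couplings for polynomial functors are unique, so their coupling-based liftings split. These include all $\fun$-liftings \cite[Lemma~3.3]{MBGK}. The Hausdorff lifting of the finite powerset functor splits, as there are finitely many couplings. The Kantorovich lifting of finitely supported distributions splits, as the couplings form a compact set. The same holds with state labels added. The Hausdorff lifting of the full powerset functor is nonexpansive and splits approximately.

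A splitting lifting need not be coupling-based. On binary trees, compare equally labelled nodes by the larger distance in the better of the two matchings of their children. To split this lifting, take $Z'=\{0,1\}$ and retain only the two entries of that matching.
\end{example}

\subsection{The \texorpdfstring{$\epsilon$}{epsilon}-acceptance Game for Coalgebras}

In~\cite{MBGK}, Falsifier may always jump to any automaton state with budget $1$. Under a parity condition he could then repeat an odd state forever. We therefore let Verifier name the successors that she uses, possibly with repetitions.

\begin{definition}
The system $\sys$ is \emph{$\eps$-accepted} by $\A$ if $\exists$ wins from $(a_0,x_0,\eps)$ in the game of Table~\ref{tab:eps}. There $Z$ is a set, $p\colon Z\to A$, $\theta\in FZ$ and $d\colon Z\times X\to[0,1]$.
\end{definition}

\begin{table}[H]\centering
\begin{tabular}{|c|c|c|}\hline
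\textbf{Position}&\textbf{Player}&\textbf{Admissible moves}\\\hline
$(a,x,\eps)\in A\times X\times[0,1]$&$\exists$&$(Z,p,\theta,d)$ with $Fp(\theta)\in\Delta(a)$, $\bar d(\theta,\gamma(x))\le\eps$\\\hline
$(Z,p,\theta,d)$&$\forall$&$(p(z),y,\eps')$ with $z\in Z$, $y\in X$, $d(z,y)\le\eps'\le1$\\\hline
\end{tabular}
\caption{The $\epsilon$-acceptance game.}\label{tab:eps}
\end{table}

By naturality, $Z$ can be replaced by its image in $A\times[0,1]^X$, so the moves may be taken to form a set. Call a move \emph{plain} if $Z$ is a finite subset of $A$ and $p=\iota$.

\begin{lemma}\label{lem:plain}
If $F$ is finitary, restricting $\exists$ to plain moves does not change which positions $(a,x,\eps)$ she wins. If moreover $\A$ is deadlock free and $Acc=A^\omega$, the same holds for the restriction to $Z=A$ and $p=\id$, which is the game of~\cite{MBGK}.
\end{lemma}
\begin{proof}
Consider a move $(Z,p,\theta,d)$. By finitariness and naturality we can shrink $Z$ to a finite set. Put $B=p(Z)$, let $\delta\in FB$ be the image of $\theta$, and put $d'(b,y)=\min\{d(z,y)\mid p(z)=b\}$. Since $d'\circ(p\times\id)\le d$, we get $\overline{d'}(\delta,\gamma(x))\le\bar d(\theta,\gamma(x))$. Thus $(B,\iota,\delta,d')$ is admissible, and every reply to it is a reply to the original move.

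For the second claim, extend $d'$ by $1$ to $A\times X$. The new replies have budget $1$. From there $\exists$ wins by always playing some transition with $d=1$.
\end{proof}

\section{When \texorpdfstring{$\epsilon$}{epsilon}-Acceptance Is Distance to the Language}\label{sec:main}

For the converse part of the theorem we need leaves that can record a distance. Given a metric space $(M,m)$ with $m\le1$, extend the lifting from $F$ to the functor $X\mapsto FX\uplus M$, written $F+M$. Two elements of $M$ are compared by $m$, and mixed pairs have distance $1$. On these new pairs $\bar d$ does not depend on $d$. So if the original lifting splits, the extension splits too.

\begin{theorem}\label{thm:main}
Let $F$ be a set functor with a distance lifting. For an automaton $\A$ with any acceptance condition, a system $\sys$ and $\eps\in[0,1]$, consider the statements:
\begin{enumerate}
\item $\sys$ is $\eps$-accepted by $\A$.
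\item $\A$ accepts a system $\sys'$ with $\bd(\sys',\sys)\le\eps$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(a)] Statement 2 always implies statement 1. If the lifting splits, they are equivalent.
\item[(b)] If the lifting is nonexpansive and splits approximately, then
\[\dist(\sys,\A)=\inf\{\eps\mid\sys\text{ is $\eps$-accepted by }\A\}.\]
\item[(c)] If the lifting does not split, then over some $F+M$ there are $\sys$, $\eps$ and a deadlock free $\A$ with $Acc=A^\omega$ for which 1 holds and 2 fails. If it does not split approximately, one can arrange that $\dist(\sys,\A)>\eps$.
\end{enumerate}
In particular, the equivalence holds over all the functors $F+M$ if and only if the lifting splits.
\end{theorem}

By Lemmas~\ref{lem:inv} and~\ref{lem:plain}, Theorem~4.1 of~\cite{MBGK} is the case of (a) with the tree functor, an $\fun$-lifting, no deadlocks and $Acc=A^\omega$. We first prove the implication that needs no hypothesis.

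\begin{proof}[Proof of Theorem~\ref{thm:main} ($2\implies1$)]
By Lemma~\ref{lem:inv} we may assume that $\sys'$ is a run. Verifier maintains a node $r$, initially $r_0$, such that the position is $(q(r),x,\kappa)$ with $\bd(r,x)\le\kappa$. She plays $(\Ch(r),q,\theta_r,d)$, where $d$ is the restriction of $\bd$ to $\Ch(r)\times X$. This is admissible, since naturality gives
\[
\bar d(\theta_r,\gamma(x))=\overline{\bd}(\rho(r),\gamma(x))=\bd(r,x)\le\kappa.
\]
Any reply has the form $(q(c),y,\kappa')$ with $c\in\Ch(r)$ and $\bd(c,y)\le\kappa'$, and she continues with such a $c$. She is never stuck, and every infinite play follows a branch of the run.
\end{proof}

For the other implication we unfold a winning strategy into a run, splitting each move on the way. Each node of the run then has to be close to just one state of $\sys$.

\begin{proof}[Proof of Theorem~\ref{thm:main} ($1\implies2$ in (a), and (b))]
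In case (a) let $\eta=0$, and in case (b) let $\eta>0$ be arbitrary. Put $\eta_n=2^{-n}\eta$. Fix a winning strategy from $(a_0,x_0,\eps)$. We build a run level by level. Each node $r$ carries a finite play that follows the strategy and ends in a position $(q(r),x_r,\eps_r)$. The root carries the initial position.

Let $r$ have depth $n$, and let the strategy continue its play with $(Z,p,\theta,d)$. Then $\bar d(\theta,\gamma(x_r))\le\eps_r$. So we can choose a splitting $(s\colon Z'\to Z,\theta',e)$ of $(d,\theta,\gamma(x_r))$ with
\begin{equation}\label{eq:cost}
\bar e(\theta',\gamma(x_r))\le\eps_r+\eta_{n+1}.
\end{equation}
Let $\Ch(r)$ be a fresh copy of $Z'$, and put $\theta_r=\theta'$. For each child $c$, thinness gives an $x_c\in X$ with $e(c,y)=1$ for all $y\ne x_c$. Put
\[
q(c)=p(s(c)),\qquad\eps_c=e(c,x_c).
\]
Since $\eps_c\ge d(s(c),x_c)$, the position $(q(c),x_c,\eps_c)$ is a legal reply. The node $c$ carries the play of $r$ extended by this round.

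We have $Fq(\theta_r)=Fp(\theta)\in\Delta(q(r))$. Each infinite branch determines a play that follows the strategy, so its state sequence lies in $Acc$. We have therefore built a run, and it is accepted by Lemma~\ref{lem:run}.

It remains to bound its distance to $\sys$. For $r$ of depth $n$, define
\[
D(r,x)=\begin{cases}\min(1,\eps_r+\eta_n)&\text{if }x=x_r,\\1&\text{otherwise.}\end{cases}
\]
The restriction of $D$ to $\Ch(r)\times X$ is $e\oplus\eta_{n+1}$. By naturality, by~\eqref{eq:cost} and, when $\eta>0$, by nonexpansiveness,
\[
\bar D(\rho(r),\gamma(x_r))=\overline{e\oplus\eta_{n+1}}\,(\theta',\gamma(x_r))\le\eps_r+2\eta_{n+1}=\eps_r+\eta_n.
\]
As $\bar D\le1$ everywhere, the premise of~\eqref{eq:ind} holds. Hence $\bd(r_0,x_0)\le\eps+\eta$.

With $\eta=0$ this completes (a). In case (b) it gives $\dist(\sys,\A)\le\eps$ for every winning budget $\eps$. The opposite inequality in (b) follows from $2\implies1$.
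\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $(d,\theta,\beta)$ be a triple at which the splitting property in question fails, where $d\colon Z\times X\to[0,1]$. Put $\eps=\bar d(\theta,\beta)$. The sets $Z$ and $X$ are nonempty, since otherwise $d$ itself is thin.

Let $M=X\times[0,1]$, with $m((x,t),(y,t'))=|t-t'|$ if $x=y$, and $1$ otherwise. The system $\sys$ has states $X\uplus\{x_0\}$, the automaton has states $Z\uplus\{a_0\}$ and $Acc=A^\omega$, and
\begin{align*}
\gamma(x_0)&=F\iota(\beta),&\gamma(x)&=(x,0)\quad(x\in X),\\
\Delta(a_0)&=\{F\iota(\theta)\},&\Delta(z)&=\{(x,d(z,x))\mid x\in X\}\quad(z\in Z).
\end{align*}
Verifier wins from $(a_0,x_0,\eps)$. She first plays $(Z,\iota,\theta,d)$, with $d$ extended by $1$ at $x_0$. After a reply $(z,x,\eps')$ with $x\in X$, she plays the leaf $(x,d(z,x))$ with an empty successor set. After a reply $(z,x_0,1)$, she does the same with any leaf in $\Delta(z)$. In both cases Falsifier is stuck.

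We now show that every run yields a splitting of $(d,\theta,\beta)$ of cost $\bd(r_0,x_0)$. By Lemma~\ref{lem:inv}, both claims of (c) follow. Choose a retraction $k\colon Z\uplus\{a_0\}\to Z$, and put
\[
Z'=\Ch(r_0),\qquad s=k\circ q,\qquad\theta'=\theta_{r_0},\qquad e=\bd|_{Z'\times X}.
\]
The image of $\theta'$ under $q$ is $F\iota(\theta)$. Hence $\theta'\in FZ'$ and $Fs(\theta')=\theta$.

Let $c\in Z'$. If $q(c)=a_0$, then $\rho(c)\notin M$, so $e(c,\cdot)=1$. If $q(c)=z\in Z$, then $\rho(c)=(x,d(z,x))$ for some $x$. In that case $e(c,x)=d(z,x)$, and $e(c,y)=1$ for $y\ne x$. Thus $e$ is thin and $e\ge d\circ(s\times\id)$. Finally, naturality gives $\bar e(\theta',\beta)=\overline{\bd}(\rho(r_0),\gamma(x_0))=\bd(r_0,x_0)$.
\end{proof}

\begin{example}
The equivalence can fail for a familiar metric, with discrete leaves. Take one ternary label $\sigma$ and three leaves $u,v,w$. Different labels are at distance $1$, and two $\sigma$-nodes are compared by the Hausdorff distance of their sets of children. Let
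\[
\T=\sigma(u,v,w),\qquad\Delta(a_0)=\{(\sigma,b,c,c)\},\qquad\Delta(b)=\{u,v\},\qquad\Delta(c)=\{w\}.
\]
Verifier wins with budget $0$ by playing $d(b,u)=d(b,v)=d(c,w)=0$ and $d=1$ elsewhere. Yet the two accepted trees, $\sigma(u,w,w)$ and $\sigma(v,w,w)$, are at distance $1$ from $\T$.
\end{example}

For liftings that do not split, statement 2 is still captured by a game if Verifier keeps a budget for every state of $\sys$. At a position $(a,u)$ with $u\colon X\to[0,1]$, she plays $(Z,p,\theta,d)$ such that $Fp(\theta)\in\Delta(a)$ and $\bar d(\theta,\gamma(x))\le u(x)$ for \emph{all} $x$. Falsifier chooses $z\in Z$ and moves to $(p(z),d(z,\cdot))$.

\begin{proposition}
For every distance lifting, $\exists$ wins this game from $(a_0,u)$ iff some accepted system $\sys'$ satisfies $\bd(x_0',\cdot)\le u$.
\end{proposition}
\begin{proof}
Unfold a winning strategy as above, but without splitting: the children of a node are a copy of $Z$. This gives a run whose nodes carry positions $(q(r),u_r)$. By admissibility and naturality, $D(r,x)=u_r(x)$ satisfies the premise of~\eqref{eq:ind}. Conversely, take the run of Lemma~\ref{lem:inv}. The strategy from the proof of $2\implies1$ keeps $\bd(r,\cdot)$ below the current budget function, and so it wins.
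\end{proof}

\section{Defect as the Measure of Rejected Branches}\label{sec:measure}

In this section we use the tree functor and $\fun$-liftings. For $w\in2^*$, let $[w]\subseteq2^\omega$ be the set of sequences with prefix $w$. For two trees, let $\Dis(\T',\T)$ be the union of the sets $[w]$ over the common nodes $w$ at which the labels differ. Call $\fun$ a \emph{weighted average} if $\fun(r,s)=\lambda_0r+\lambda_1s$ with $\lambda_0,\lambda_1>0$ and $\lambda_0+\lambda_1=1$. We then write $\mu$ for the product measure on $2^\omega$ with these weights.

The first half of the next proposition is the tree analogue of the description of probabilistic bisimilarity distance as a probability of disagreement~\cite{CBW}.

\begin{proposition}\label{prop:dis}
If $\fun$ is a weighted average, then $\bd(\T',\T)=\mu(\Dis(\T',\T))$. Conversely, let $|\Sigma_2|\ge2$, and suppose that $\bd(\T',\T)=\nu(\Dis(\T',\T))$ for all trees, where $\nu$ is a non-atomic Borel probability measure. Then $\fun$ is a weighted average and $\nu=\mu$.
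\end{proposition}
\begin{proof}
On pairs of subtrees, $\mu\circ\Dis$ satisfies the fixpoint equation of $\bd$. The $n$-th iterate from $0$ is the measure of the disagreements at depth less than $n$. These iterates converge to $\mu\circ\Dis$, which is therefore the least fixpoint.

For the converse, fix $\sigma\ne\tau$ in $\Sigma_2$. For an open set $U$, let $\T_U$ be the full tree with label $\tau$ at $w$ if $[w]\subseteq U$, and $\sigma$ otherwise. Then $\Dis(\T_U,\T_\emptyset)=U$. Comparing $\sigma(\T_U,\T_V)$ with $\T_\emptyset$ gives
\begin{equation}\label{eq:add}
\nu(0U)+\nu(1V)=\fun(\nu(U),\nu(V)).
\end{equation}
In particular, $\nu(0U)=\fun(\nu(U),0)$. As $\nu$ has no atoms, for $r+s\le1$ there are disjoint open lexicographic intervals of measures $r$ and $s$. So $\fun(\cdot,0)$ is additive. It is also monotone, hence $\fun(r,0)=\lambda_0r$ for some $\lambda_0$. Likewise $\fun(0,s)=\lambda_1s$.

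Now~\eqref{eq:add} yields $\fun(r,s)=\lambda_0r+\lambda_1s$, $\lambda_0+\lambda_1=1$ and $\nu([iw])=\lambda_i\nu([w])$. Both weights are positive because $\nu$ has no atoms.
\end{proof}

The condition $Acc$ is \emph{prefix-independent} if adding or deleting a finite prefix does not affect membership. The automaton is \emph{trim} if it accepts some tree from each of its states. Under prefix-independence, deleting the other states does not change the accepted trees.

A \emph{labelling} of $\T$ is any map $q$ from its nodes to $A$ that sends the root to $a_0$. A node $w$ is \emph{faulty} if $Fq(\gamma(w))\notin\Delta(q(w))$. Let $\Rej(q)\subseteq2^\omega$ consist of the sequences that pass through a faulty node, together with the infinite branches of $\T$ whose state sequence is not in $Acc$.

\begin{theorem}\label{thm:measure}
Let $\fun$ be a weighted average, and let $\A$ be trim with prefix-independent acceptance. Then $\T$ is $\eps$-accepted iff, for some labelling $q$, the set $\Rej(q)$ is contained in an open set of measure at most $\eps$. Consequently, writing $\mu^*$ for outer measure,
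\[
\dist(\T,\A)=\inf_q\ \mu^*(\Rej(q)).
\]
\end{theorem}
\begin{proof}
\fbox{$\Rightarrow$} By Theorem~\ref{thm:main}, Lemma~\ref{lem:inv} and Proposition~\ref{prop:dis}, there is an accepted tree $\T'$ with $\mu(\Dis(\T',\T))\le\eps$. Let $q$ agree with an accepting run of $\T'$ on the common nodes. A sequence outside $\Dis(\T',\T)$ follows the same labelled branch in both trees, so it is not in $\Rej(q)$. Hence the open set $\Dis(\T',\T)$ contains $\Rej(q)$.

\fbox{$\Leftarrow$} Let $U\supseteq\Rej(q)$ be open with $\mu(U)\le\eps$. Let $K$ be the set of minimal nodes $w$ of $\T$ with $[w]\subseteq U$. Form $\T'$ by replacing the subtree at each $w\in K$ with a tree accepted from $q(w)$. Label these subtrees by their accepting runs, and keep $q$ elsewhere.

A node $w$ with no prefix in $K$ is not faulty, since otherwise $[w]\subseteq U$. An infinite branch that avoids $K$ lies outside $U$, because $U$ is open, so it is accepting. An infinite branch through $K$ is accepting by prefix-independence. Thus $\T'$ is accepted. Since $\Dis(\T',\T)\subseteq U$, we have $\bd(\T',\T)\le\eps$, and Theorem~\ref{thm:main} applies.

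The formula follows because the outer measure of a set is the infimum of the measures of its open supersets.
\end{proof}

Propositions~5.1 and~5.3 of~\cite{MBGK} are instances with one state. There $q$ is unique, and $\Rej(q)$ is the open set of sequences that reach a leaf or an error node, respectively.

\begin{corollary}\label{cor:mdp}
Let $\fun$ be a weighted average with rational weights, $\A$ a parity automaton, and $\T$ a regular tree given by a finite system. If $\A$ is trim, then $\dist(\T,\A)$ is rational and computable in polynomial time. For arbitrary parity automata and rational $\eps$, deciding $\eps$-acceptance is polynomial-time Turing equivalent to solving parity games.
\end{corollary}
\begin{proof}
Let $\A$ be trim, and consider the following Markov decision process on $A\times X$. At $(a,x)$ the controller either gives up and loses, or chooses a transition of $a$ with the same label as $x$. A leaf wins. A transition $(\sigma,b_0,b_1)$, where $\gamma(x)=(\sigma,y_0,y_1)$, leads to $(b_i,y_i)$ with probability $\lambda_i$. Infinite plays are judged by the parity condition. We may record the last direction in the state without altering the values.

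Finite Markov decision processes with parity objectives have optimal positional strategies, and their values are rational and computable in polynomial time~\cite{CJH}. Let $v(a,x)$ be the least probability of losing. A labelling $q$ gives a strategy that gives up at faulty nodes and loses exactly on $\Rej(q)$. Conversely, a positional strategy gives a labelling, extended arbitrarily below the nodes where it gives up, all of whose rejected sequences are losing. By Theorem~\ref{thm:measure}, $v(a,x)$ is the infimum of the winning budgets at $(a,x)$. In particular $v(a_0,x_0)=\dist(\T,\A)$.

Budgets above $v$ win, and budgets below $v$ lose. To decide the budget $v(a_0,x_0)$ itself, consider a parity game $G$ on $A\times X$. Verifier wins at once where $v=1$. Elsewhere she chooses a transition with the same label as $x$. It must be a leaf, in which case she wins, or satisfy $v(a,x)=\sum_i\lambda_iv(b_i,y_i)$, in which case Falsifier chooses $i$.

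If she wins $G$, she wins with budget $v(a_0,x_0)$ by playing $Z=\{0,1\}$, $d(i,y_i)=v(b_i,y_i)$ and $d=1$ elsewhere. Here we use that budget $1$ always wins for a trim automaton. Conversely, a winning move at budget $v(a,x)<1$ has the same label as $x$. If it is binary, say $\theta=(\sigma,z_0,z_1)$ with $p(z_i)=b_i$, then $d(z_i,y_i)\ge v(b_i,y_i)$ because all replies are winning. Hence
\[
v(a,x)\ \ge\ \sum_i\lambda_id(z_i,y_i)\ \ge\ \sum_i\lambda_iv(b_i,y_i)\ \ge\ v(a,x),
\]
where the last step is the Bellman inequality. So equality holds throughout, and $d(z_i,y_i)=v(b_i,y_i)$. Her strategy against the replies $(b_i,y_i,v(b_i,y_i))$ therefore wins $G$.

An arbitrary parity automaton is trimmed by solving its emptiness game, which is a parity game. By Theorem~\ref{thm:main} this preserves $\eps$-acceptance; if $a_0$ is deleted, no budget wins.

For hardness, $0$-acceptance is ordinary acceptance by Proposition~\ref{prop:dis}. A parity game of out-degree two is an acceptance problem for the full $\sigma$-tree. A Verifier vertex with successors $b,c$ gets the transitions $(\sigma,b,b)$ and $(\sigma,c,c)$, and a Falsifier vertex gets $(\sigma,b,c)$.
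\end{proof}

\section{Computing the Defect}\label{sec:compute}

Beyond safety, the distance need not be attained, and it cannot be found by enumerating regular trees.

\begin{example}
Let $\fun(r,s)=\min(1,r+s/2)$, and let $\T$ be the full $\sigma$-tree. Take
\[
\Delta(a_0)=\{(\sigma,a_0,b)\},\qquad\Delta(b)=\{(\sigma,c,b),\star\},\qquad\Delta(c)=\{(\sigma,c,c)\},
\]
where $\star$ is a leaf, $b$ has priority $1$ and the other states have priority $0$. An accepted tree has its leaves at the nodes $0^n1^{m_n}$, for an arbitrary sequence of integers $m_n\ge1$. Its distance to $\T$ is $\min(1,\sum_n2^{-m_n})$. So the winning budgets form $(0,1]$. In a regular accepted tree the $m_n$ are bounded, and its distance to $\T$ is $1$.
\end{example}

We therefore compute with open and closed intervals. Let $F$ be finitary and let $\A$ be a parity automaton. For a complete lattice $L$ and a monotone operator $\Phi$ on $L^{A\times X}$, put
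\[
\Fix(\Phi)=\mathrm{fp}_kV_k\cdots\mathrm{fp}_0V_0.\ \bigl[(a,x)\mapsto\Phi(V_{\Omega(a)})(a,x)\bigr],
\]
where $\mathrm{fp}_i$ is the greatest fixpoint for even $i$ and the least for odd $i$. Let $\Delta_B(a)$ be the set of $\delta\in FB$ with $F\iota(\delta)\in\Delta(a)$.

We use two lattices. The first is the set $\I$ of upward closed subsets of $[0,1]$, ordered by inclusion. Its operator is
\[
\Pre(V)(a,x)=\bigl\{\eps\ \big|\ \exists B\subseteq A,\ \delta\in\Delta_B(a),\ d\in\textstyle\prod_{(b,y)\in B\times X}V(b,y):\ \bar d(\delta,\gamma(x))\le\eps\bigr\}.
\]
The second is $[0,1]\cup\{\infty\}$, ordered by $\ge$. Its operator is
\[
\pre(v)(a,x)=\inf\bigl\{\overline{v|_{B\times X}}\,(\delta,\gamma(x))\ \big|\ B\subseteq A,\ \delta\in\Delta_B(a),\ v<\infty\text{ on }B\times X\bigr\}.
\]
For finite $X$, we say that the \emph{one-step data are semialgebraic} if, for all $a$, $x$ and $B$, the set
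\[
\{(d,\eps)\in[0,1]^{B\times X}\times[0,1]\mid\exists\delta\in\Delta_B(a):\ \bar d(\delta,\gamma(x))\le\eps\}
\]
is given by a first-order formula over $(\mathbb R,+,\cdot,<,0,1)$. This covers regular trees with any $\fun$ so definable, continuous or not, and finite transition systems with the Hausdorff lifting. It also covers finite rational Markov chains with the Kantorovich lifting, when the sets $\Delta(a)$ are so definable.

\begin{theorem}\label{thm:fix}
Let $F$ be finitary, with any distance lifting, and let $\A$ be a parity automaton.
\begin{enumerate}
\item[(a)] The set of winning budgets at $(a,x)$ is $\Fix(\Pre)(a,x)$.
\item[(b)] If the lifting splits and satisfies $\bar d=\inf_{\eta>0}\overline{d\oplus\eta}$ for all $d$, then
\[\dist(\sys,\A)=\Fix(\pre)(a_0,x_0).\]
\item[(c)] If $X$ is finite and the one-step data are semialgebraic, then the set of winning budgets is computable. It is empty or an interval with algebraic endpoints. If the lifting also splits, then $\dist(\sys,\A)$ is computable, and statement 2 of Theorem~\ref{thm:main} is decidable for rational $\eps$.
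\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:plain} we may restrict to plain moves. In a parity game with finitely many priorities, on an arena of any size, the winning region is the nested fixpoint of the controllable predecessor operator~\cite{EJ,Wal}. Counting a round as one step, this operator acts on $\mathcal P([0,1])^{A\times X}$. Its values are upward closed, since a larger budget allows more moves. Thus all the fixpoints involved lie in $\I^{A\times X}$, and there the operator is $\Pre$.

(b) The map $j=\inf\colon\I\to[0,1]\cup\{\infty\}$, with $j(\emptyset)=\infty$, preserves all joins and meets. For meets, note that every nonempty member of $\I$ contains $1$.

We claim that $j\circ\Pre=\pre\circ j$. Let $v=j(V)$, and fix $B$ and $\delta$. A map $d$ as in the definition of $\Pre$ exists iff $v<\infty$ on $B\times X$. In that case every such $d$ is at least $v|_{B\times X}$, and $v|_{B\times X}\oplus\eta$ is such a map for each $\eta>0$. By the hypothesis, the infimum of $\bar d(\delta,\gamma(x))$ over these maps is $\overline{v|_{B\times X}}(\delta,\gamma(x))$. This proves the claim.

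A map that preserves all joins and meets and commutes with two monotone operators preserves their transfinite iterations, and hence their least and greatest fixpoints. Applying this from the innermost fixpoint outwards gives $j(\Fix(\Pre))=\Fix(\pre)$. Now use (a) and Theorem~\ref{thm:main}(a).

(c) Each member of $\I$ is $[r,1]$ or $(r,1]$, with $\emptyset=(1,1]$. It is therefore coded by a real number and a bit. Under this coding, the order on $\I^{A\times X}$ and the graph of $\Pre$ are first-order definable. If a monotone map with parameters is definable, so is its least fixpoint, as the fixpoint below all fixpoints. The same holds for the greatest. After $k+1$ such steps we have a formula for $\Fix(\Pre)(a_0,x_0)$. Effective quantifier elimination for the reals~\cite{Tarski} produces the interval. The last claim follows from Theorem~\ref{thm:main}(a).
\end{proof}

The last claim of (c) is false without splitting, already for binary trees. So in that generality no decidable game can take the place of the $\epsilon$-acceptance game.

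\begin{theorem}\label{thm:undec}
There are a finite signature $\Sigma$ and a nonexpansive, piecewise linear distance lifting of $F_\Sigma$ for which $\bd$ is a metric on trees and the following problem is undecidable: given a parity automaton $\A$ and a regular tree $\T$, does $\A$ accept a tree $\T'$ with $\bd(\T',\T)\le3/4$?
\end{theorem}
\begin{proof}
Let $\Sigma_0=\{\mathsf{yes},\mathsf{no}\}$ and $\Sigma_2=\{\sigma,\tau_0,\tau_{1/2},\tau_1\}$. Put
\begin{align*}
\bar d\bigl((\tau_t,z_0,z_1),(\sigma,y_0,y_1)\bigr)&=\max\bigl(\tfrac12,\ (1-t)\,d(z_0,y_0)+t\,d(z_0,y_1)\bigr),\\
\bar d\bigl((\sigma,z_0,z_1),(\tau_t,y_0,y_1)\bigr)&=\max\bigl(\tfrac12,\ (1-t)\,d(z_0,y_0)+t\,d(z_1,y_0)\bigr).
\end{align*}
On all other pairs use the $\fun$-lifting with $\fun=\max$. The result is monotone, natural and nonexpansive.

If $d$ is a pseudometric, then so is $\bar d$. Only the inequality $\bar d(\alpha,\beta')\le\bar d(\alpha,\beta)+\bar d(\beta,\beta')$ needs an argument. If the label of $\beta$ differs from both others, the right side is at least $1$. Otherwise, by symmetry, $\alpha$ and $\beta$ have the same label. Replacing $\alpha$ by $\beta$ then changes each $d$-term in $\bar d(\alpha,\beta')$ by at most $\bar d(\alpha,\beta)$, and the inequality follows. Suprema of pseudometrics are pseudometrics, so $\bd$ is a pseudometric on the coalgebra of all trees. Trees at distance $0$ have equal root labels and children at distance $0$, so they are equal.

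We reduce from the following undecidable problem~\cite{GO}: given a probabilistic automaton on finite words with transition probabilities in $\{0,\frac12,1\}$, is some word accepted with probability at least $\frac12$? For each state $s$ and letter $g$, such an automaton has two successors, possibly equal, each taken with probability $\frac12$. Let $P_s(w)$ be the probability of accepting $w$ from $s$. Give the letters and an end marker $\#$ distinct codes in $\{0,1\}^n$, where $n\ge1$.

We build a finite system. Each state $s$ is the root of $n$ complete levels of $\sigma$-nodes. The code of a letter $g$ leads from $s$ to a further $\sigma$-node, whose children are the two successors of $(s,g)$. The code of $\#$ leads to the leaf $\mathsf{yes}$ if $s$ is final. All remaining addresses of length $n$ lead to $\mathsf{no}$. Let $\T$ be the unfolding at the initial state.

Write $\hat g$ for the code of $g$ with each bit $i$ replaced by $\tau_i$. For $w=g_1\cdots g_m$, let $\T_w$ be the finite tree whose leftmost branch reads
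\[
\hat g_1\,\tau_{1/2}\ \cdots\ \hat g_m\,\tau_{1/2}\ \hat\#\ \mathsf{yes}
\]
and whose right children are all $\mathsf{no}$. These branches form a regular word language. So we can construct an automaton $\A$, with all priorities odd, that accepts exactly the trees $\T_w$.

We claim that $\bd(\T_w,s)=1-\frac12P_s(w)$. A label $\tau_i$ with $i\in\{0,1\}$ compares the rest of the branch with child $i$. For the empty word the distance is therefore $\frac12$ if $s$ is final, and $1$ otherwise. For a word $gw$, the labels $\hat g$ select the node for $(s,g)$, and $\tau_{1/2}$ averages the distances from $\T_w$ to its two children. By induction these distances are at least $\frac12$, so the maxima with $\frac12$ have no effect. This proves the claim.

Hence $\bd(\T_w,\T)\le\frac34$ iff $w$ is accepted with probability at least $\frac12$.
\end{proof}

\section{Conclusion}

For nondeterministic automata and splitting liftings, $\epsilon$-acceptance describes the distance to the language, whatever the functor and the acceptance condition. In the presence of metric leaves, no other lifting has this property. Splitting also gives decidability for parity automata in the finite semialgebraic setting, and this can fail without it. For weighted averages on trees, under the hypotheses of Theorem~\ref{thm:measure}, the defect is the infimum of the outer measure of the rejected branches.

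\subparagraph{Future work}
Theorem~\ref{thm:fix}(c) relies on quantifier elimination, and we have not determined its exact complexity. It would also be useful to find classes of non-splitting liftings for which the distance remains computable, and to treat alternating automata without first removing alternation.

\begin{thebibliography}{99}\small
\bibitem{MBGK} A.~Moyasari, H.~Beohar, C.~Grellois, C.~Kupke. Tree automata acceptance up to measurable defect. arXiv:2605.27192, 2026.
\bibitem{KV} C.~Kupke, Y.~Venema. Coalgebraic automata theory: basic results. \emph{Log. Methods Comput. Sci.} 4(4), 2008.
\bibitem{JW} D.~Janin, I.~Walukiewicz. Automata for the modal $\mu$-calculus and related results. \emph{MFCS}, 1995.
\bibitem{EV} S.~Enqvist, Y.~Venema. Disjunctive bases: normal forms and model theory for modal logics. \emph{Log. Methods Comput. Sci.} 15(1), 2019.
\bibitem{BBKK} P.~Baldan, F.~Bonchi, H.~Kerstan, B.~K\"onig. Coalgebraic behavioral metrics. \emph{Log. Methods Comput. Sci.} 14(3), 2018.
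\bibitem{BKP} F.~Bonchi, B.~K\"onig, D.~Petri\c{s}an. Up-to techniques for behavioural metrics via fibrations. \emph{CONCUR}, 2018.
\bibitem{WS} P.~Wild, L.~Schr\"oder. Characteristic logics for behavioural hemimetrics via fuzzy lax extensions. \emph{Log. Methods Comput. Sci.} 18(2), 2022.
\bibitem{FP} G.~Fainekos, G.~Pappas. Robustness of temporal logic specifications for continuous-time signals. \emph{Theor. Comput. Sci.} 410, 2009.
\bibitem{HO} T.~Henzinger, J.~Otop. From model checking to model measuring. \emph{CONCUR}, 2013.
\bibitem{Bauer} S.~Bauer, U.~Fahrenberg, L.~Juhl, K.~Larsen, A.~Legay, C.~Thrane. Weighted modal transition systems. \emph{Formal Methods Syst. Des.} 42, 2013.
\bibitem{CHS} A.~Carayol, A.~Haddad, O.~Serre. Randomization in automata on infinite trees. \emph{ACM Trans. Comput. Log.} 15(3), 2014.
\bibitem{BRR} R.~Berthon, M.~Randour, J.-F.~Raskin. Threshold constraints with guarantees for parity objectives in Markov decision processes. \emph{ICALP}, 2017.
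\bibitem{BKMP} P.~Baldan, B.~K\"onig, C.~Mika-Michalski, T.~Padoan. Fixpoint games on continuous lattices. \emph{POPL}, 2019.
\bibitem{BKPad} P.~Baldan, B.~K\"onig, T.~Padoan. Abstraction, up-to techniques and games for systems of fixpoint equations. \emph{CONCUR}, 2020.
\bibitem{dAM} L.~de Alfaro, R.~Majumdar. Quantitative solution of omega-regular games. \emph{J. Comput. Syst. Sci.} 68, 2004.
\bibitem{CBW} D.~Chen, F.~van Breugel, J.~Worrell. On the complexity of computing probabilistic bisimilarity. \emph{FoSSaCS}, 2012.
\bibitem{CJH} K.~Chatterjee, M.~Jurdzi\'nski, T.~Henzinger. Quantitative stochastic parity games. \emph{SODA}, 2004.
\bibitem{EJ} E.~A.~Emerson, C.~Jutla. Tree automata, mu-calculus and determinacy. \emph{FOCS}, 1991.
\bibitem{Wal} I.~Walukiewicz. Monadic second-order logic on tree-like structures. \emph{Theor. Comput. Sci.} 275, 2002.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
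\bibitem{GO} H.~Gimbert, Y.~Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. \emph{ICALP}, 2010.
\end{thebibliography}

\end{document}
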